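# Asymptotically Tight Efficiency Bounds for Sequential Bregman-Proximal Time Scheduling in RF-Powered Backscatter Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the RF-powered backscatter network of Wang, Hoang, Niyato, Wang and Kim, $K$ secondary transmitters divide the active time and the backscatter time by taking turns to play proximal best responses. In this paper, we fix the gateway's strategy and ask what fraction of the optimal total payoff this method can guarantee. With the original quadratic regularizer and a small step, the answer is $(2+o(1))/\sqrt K$. We then allow any initial schedule and any fixed Bregman regularizers that are separable in the two modes, chosen without knowledge of the transmitters' parameters. The best small-step guarantee in this class is

$$(2+o(1))\,\frac{\sqrt{\omega\ln\ln K}}{\ln K}\qquad(K\to\infty),$$

where the constant $\omega$ is the probability that a channel sensed idle is really idle. If the Shannon rate is replaced by arbitrary concave rate laws, the best guarantee is $(4+o(1))/\ln K$. One shifted entropy, started from the empty schedule, attains both limits.

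## I. Introduction

An RF-powered Secondary Transmitter (ST) has two uses for a primary signal. It can harvest the signal and spend the energy when the channel becomes idle, or it can send data at once by ambient backscattering [2], [3]. When several such STs share a channel, they compete for both the idle time and the busy time.

Wang et al. [1] model this competition as the follower sub-game of a Stackelberg game led by a Secondary Gateway (SG). They solve the sub-game with a sequential proximal-response algorithm, in which an ST needs only its own payoff and the amount of unclaimed time. They state that the sub-game has a unique Generalized Nash Equilibrium (GNE) and that it is socially optimal [1, Lemma 4 and Theorem 3].

This statement does not hold in general. If every ST wants more active time, then every division of the idle period is a GNE, since nobody can take more and nobody wants less. The algorithm is thus a race for a finite resource. Its regularizer sets the speeds of the STs, and the speeds decide which GNE is reached.

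In this paper, we determine how much of the optimality claim can be recovered, first for the original algorithm and then for the best of its Bregman variants.

### A. Related Work

*1) Games with shared constraints:* It is well known that shared constraints can produce a continuum of equilibria [4]. Facchinei, Piccialli and Sciandrone [5] give conditions under which the cluster points of regularized Gauss–Seidel iterations are GNEs of a generalized potential game. The closest efficiency result is due to Kulkarni [6], who shows that the worst GNE can be arbitrarily inefficient even when every variational equilibrium is optimal. His remedies restrict the spread of marginal utilities or impose a suitable reserve price. If users bid and pay for the resource, proportional allocation guarantees $3/4$ of the optimum [7]. Our guarantees need no bound on the spread and no additional payment.

*2) Equilibrium selection by dynamics:* Panageas and Piliouras [8] evaluate equilibria by their regions of attraction. Sakos et al. [9] compare gradient and replicator dynamics, with a tight bound for a class of symmetric $2\times2$ potential games. Konda et al. [10] design utilities for round-robin best responses from the empty allocation in finite games. These models have no shared capacity. We know of no earlier tight bound for the GNE selected by proximal responses on a shared capacity, nor of one optimized over regularizers.

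*3) Borrowed tools:* We use the standard Bregman proximal inequality [11] and the shifted entropy familiar from online algorithms [12]. The square-root example with one strong user follows a pattern known from the price of fairness [13]. The profile that yields the constant $4$ is the extremal one in Hardy's inequality [14].

### B. Contributions and Paper Organization

We obtain the following guarantees, each with a matching family of examples. The SG's strategy is fixed, the step is small, and the algorithm is chosen before the STs' parameters.

| Regularizer | Rate law | Guaranteed fraction of the optimum |
|---|---|---|
| Quadratic (Theorem 1) | Shannon or concave | $(2+o(1))/\sqrt K$ |
| Best fixed separable Bregman (Theorem 2) | Concave | $(4+o(1))/\ln K$ |
| Best fixed separable Bregman (Theorem 3) | Shannon, as in [1] | $(2+o(1))\sqrt{\omega\ln\ln K}/\ln K$ |

Theorem 3 is the main result. Its guarantee covers the coupling between the two modes, circuit power, sensing errors and every interference price.

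Section II describes the sub-game and the algorithms. Section III analyzes the quadratic regularizer, and Section IV finds the best Bregman regularizer. Section V concludes the paper. The longer proofs are in the appendices.

## II. System Model

### A. Payoffs in the Follower Sub-game

We restate the model of [1] in normalized form. The channel is idle with probability $p_0\in(0,1)$ and busy with probability $p_1=1-p_0$. The SG chooses a sensing time, a detection threshold and an interference price $\alpha\ge0$. This choice determines the time $L>0$ left after sensing, and the false-alarm and detection probabilities $p^f,p^d\in(0,1)$. It must satisfy $1-p^d\le\bar p^m$ for a given $\bar p^m<1$. Let

$$\pi=p_0(1-p^f)+p_1(1-p^d),\qquad \omega=p_0(1-p^f)/\pi .$$

When the channel is sensed idle, ST $k$ transmits actively for a fraction $t_k$ of $L$. When it is sensed busy, the ST backscatters for a fraction $b_k$ and harvests for the remaining fraction $1-b_k$. The two shared capacities are

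$$\sum_{k=1}^K t_k\le1,\qquad \sum_{k=1}^K b_k\le1. \tag{1}$$

The payoff of ST $k$, extended by continuity to the boundary, is

$$\theta_k(t,b)=r_kb+(1-b)\,U_k\!\left(\frac{t}{1-b}\right) \tag{2}$$

on $\mathcal D_k=\{(t,b):t\ge0,\ 0\le b\le1,\ t\le\bar\tau_k(1-b)\}$, where

$$U_k(\tau)=A_k\tau\Big[\omega\ln\Big(\beta+\frac{E_k}{\tau}-c_k\Big)+(1-\omega)\ln\Big(\beta+\eta_k\Big(\frac{E_k}{\tau}-c_k\Big)\Big)\Big]-q\tau. \tag{3}$$

The constants are

$$r_k=\nu Lp_1p^d\bar r_k,\qquad A_k=\frac{\nu L\pi\kappa_kW}{\ln2},\qquad q=\alpha Lp_1(1-p^d),\qquad \beta=1-P^c,$$

$$E_k=\frac{p_1p^de_kg_k}{\sigma_k^2},\qquad c_k=\frac{g_kP^c}{\sigma_k^2},\qquad \eta_k=\frac{\sigma_k^2}{\sigma_k^2+I_0},\qquad \bar\tau_k=\frac{p_1(1-\bar p^m)e_k}{P^c}.$$

Here $\nu$ is the value of a bit, $W$ the bandwidth, $I_0$ the primary power at the SG, and $P^c\in[0,1)$ the circuit power. ST $k$ has backscatter rate $\bar r_k\ge0$, transmission efficiency $\kappa_k\in[0,1]$, harvested power $e_k>0$, channel gain $g_k>0$ and noise power $\sigma_k^2>0$. We keep $\beta$ as it appears in [1], but use only $0<\beta\le1$.

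Note that $E_k/\tau\ge c_k$ for $\tau\le\bar\tau_k$. If $P^c=0$, then $\bar\tau_k=\infty$ and the last constraint in $\mathcal D_k$ is absent. In that case, any values $A_k,r_k\ge0$, $E_k>0$ and $\eta_k\in(0,1)$ can be realized without changing the sensing parameters.

**Definition 1 (Games).** A *Shannon game* is given by (1)–(3). A *concave game* is given by (1) and (2), where each $U_k$ is any continuous concave function on $[0,\bar\tau_k]$ or $[0,\infty)$ such that $U_k(0)=0$ and $U_k(\tau)/\tau$ is bounded below.

Every Shannon game is a concave game. In a concave game, $\theta_k$ is continuous and concave. Moreover, $hU_k(t/h)$ is nondecreasing in $h$, because $U_k(\tau)/\tau$ is nonincreasing. We write $U_k'$ for the left derivative. We write $\mathrm{OPT}$ for the largest feasible total payoff, and assume $\mathrm{OPT}>0$.

### B. Proximal Time Scheduling

**Definition 2 (Design).** A *design* consists of a feasible initial schedule and, for each ST $k$ and mode $j\in\{t,b\}$, a continuous strictly increasing *mirror map* $G_k^j:[0,1]\to\mathbb R$. It may depend on $K$ and on the SG's strategy, but not on the STs' parameters.

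For $z=(z_t,z_b)=(t,b)$, the corresponding Bregman regularizer is

$$B_k(z,z')=\sum_{j}\int_{z'_j}^{z_j}\big(G_k^j(s)-G_k^j(z'_j)\big)\,ds .$$

Fix a step size $\mu>0$. In round $n=1,2,\ldots$, the STs update in the order $1,\ldots,K$ according to

$$z_k(n)=\arg\max_{z\in\mathcal D_k}\Big\{\theta_k(z)-\frac1\mu B_k\big(z,z_k(n-1)\big)\Big\}, \tag{4}$$

subject to (1) with the other STs' current schedules held fixed.

Algorithm 2 of [1] is the case $\mu=L^{-2}$ and $G_k^t(s)=G_k^b(s)=s$. If its norm also counts the harvesting time, then $G_k^b(s)=2s$. We call either choice the *quadratic maps*. Scaling all payoffs by a constant has the same effect as scaling $\mu$.

An update never lowers a payoff, so $\theta_k^\infty=\lim_n\theta_k(z_k(n))$ exists.

**Definition 3 (Efficiency).** The efficiency of a run is $\mathrm{Eff}=\Theta/\mathrm{OPT}$, where $\Theta=\sum_k\theta_k^\infty$.

At zero price, this is the fraction of the optimal throughput that the run achieves. Throughout, $\ell=\ln K$. Unless stated otherwise, $o(1)$ refers to $K\to\infty$ with $\omega$ fixed, uniformly over games and designs.

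## III. Efficiency of the Quadratic Regularizer

### A. Analysis of the Race

We first collect the properties of (4), omitting the ST index.

**Lemma 1.** *In a concave game, let $z'$ and $z$ be an ST's schedules before and after an update, and let $\Delta_j=G^j(z_j)-G^j(z_j')$.*

**P1:** *If $y\in\mathcal D$ and a short move from $z$ toward $y$ respects (1), then*
$$\mu\big(\theta(y)-\theta(z)\big)\le\sum_j\Delta_j(y_j-z_j).$$

**P2:** *If $y\in\mathcal D$ lies coordinatewise between $z'$ and $z$, and $y\ne z$, then $\theta(y)<\theta(z)$.*

**P3:** *We have $\mu(\theta(z)-\theta(z'))\ge\sum_j\Delta_j(z_j-z'_j)$. Along a run, $\Delta_j\to0$ and every cluster point is a GNE. For a fixed game and design, $\sup|\Delta_j|$ over all updates tends to zero as $\mu\to0$.*

**P4:** *After $N$ rounds, $G^b(b(N))-G^b(b(0))\le\mu Nr$. If $t(N)>t(0)$, then $U'>0$ on $(0,t(N)]$ and*
$$\int_{t(0)}^{t(N)}\frac{dG^t(s)}{U'(s)}\le\mu N .$$

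*Proof.* See Appendix A. ∎

Let $N_j$ be the number of rounds completed before the round in which capacity $j$ is first exhausted, with $N_j=\infty$ if this never happens. Let $x_k^j$ be the holding of ST $k$ in mode $j$ after round $N_j$. Define

$$\lambda_j=\frac{\max_kG_k^j(x_k^j)}{\mu N_j},$$

with $\lambda_j=0$ if $N_j=\infty$. The next lemma shows that these speeds act as dual prices, although no ST pays them.

**Lemma 2.** *Consider a concave game started from the empty schedule. Suppose that all STs use the same $C^1$ maps $G^t,G^b$, with $G^j(0)=0$ and $(G^j)'\ge1/2$, and that $\delta=\sqrt{2K\mu\,\mathrm{OPT}}<1$. Then $N_j\ge1$, and*

$$\sum_kx_k^j\ge1-\delta\quad\text{if }N_j<\infty, \tag{5}$$

$$\mathrm{OPT}\le\Theta+\lambda_t+\lambda_b. \tag{6}$$

*Let $D_j(x)=\int_0^x\sqrt{(G^j)'(s)}\,ds$. If $\max_kG^j(x_k)\le R\sum_kD_j(x_k)^2$ for both modes and all $x\in\mathbb R_+^K$ with $1-\delta\le\sum_kx_k\le1$, then*

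$$\mathrm{Eff}\ge\frac1{1+R}. \tag{7}$$

*Proof.* See Appendix A. ∎

### B. Matching Bounds

**Theorem 1.** *Let $K\ge2$.*

1. *With the quadratic maps and the empty initial schedule, every concave game satisfies*
$$\mathrm{Eff}\ge\big(1-\sqrt{2K\mu\,\mathrm{OPT}}\big)\frac{2}{3+\sqrt K}.$$
2. *For the same design, there is a network whose Shannon game has $\mathrm{Eff}\le2/(1+\sqrt K)$ for every step size and every SG strategy with $L>0$.*
3. *Fix the SG's strategy. Allow any initial schedule, any sequence of updating STs, and quadratic weights that vary with the ST, the mode and the update. These choices may be random, but must not depend on the STs' parameters. Then some Shannon game has expected efficiency at most $(2\sqrt K-1)/K$.*

*Proof.* See Appendix B. ∎

Thus the original algorithm, started empty with a small step, is asymptotically optimal among these quadratic variants. To do better, we change the shape of the regularizer.

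## IV. Efficiency of the Best Bregman Regularizer

### A. A Hard Network for Every Design

A valuable ST loses the race if about $1/a$ cheap STs each reach a share $a$ first. The share $a$ can lie on any of about $\ln K$ logarithmic scales, and a mirror map cannot be slow on all of them. The following lemma makes this precise.

Call $F:[0,\infty)\to[0,\infty)$ a *profile* if it is continuous, bounded, concave and nondecreasing, is $C^1$ on $(0,1)$, and has $F(0)=0$ and $F'(1)>0$. Put

$$I(F)=\int_0^\ell\frac{du}{F'(e^{-u})},\qquad C(F)=I(F)\sup F .$$

**Lemma 3.** *For all large $K$, every design and every profile $F$, there is a concave game with*

$$\limsup_{\mu\to0}\mathrm{Eff}\le\frac{2}{\ell^2}+(1+o(1))\frac{C(F)}{\ell}, \tag{8}$$

*where $o(1)$ does not depend on $F$. In this game $r_k=0$ and $\bar\tau_k=\infty$ for all $k$. One $U_k$ has the form (3) with $P^c=q=0$. Every other $U_k$ is zero or is obtained from $F$ by rescaling its argument and its value.*

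*Proof.* See Appendix C. ∎

### B. Concave Rate Laws

Lemma 3 suggests spreading the mirror map evenly over the logarithmic scales. The *entropic design* starts from the empty schedule and uses, for every ST and both modes,

$$G(s)=\ln(1+Ms),\qquad M=K e^{\ell/\ln\ell}. \tag{9}$$

**Theorem 2.** *For concave games, the following hold as $K\to\infty$.*

1. *Under the entropic design, every game has $\mathrm{Eff}\ge(4-o(1))/\ln K$ whenever $\mu\le1/(K^2\,\mathrm{OPT})$.*
2. *For every design, some game has $\limsup_{\mu\to0}\mathrm{Eff}\le(4+o(1))/\ln K$.*

*Proof.* For (9), we have $D(x)=2(\sqrt{x+1/M}-\sqrt{1/M})$, and $D^2$ is convex. Put $X=\sum_kx_k\ge1-\sqrt{2/K}$. Jensen's inequality gives

$$\sum_kD(x_k)^2\ge4\big(\sqrt{X+K/M}-\sqrt{K/M}\big)^2\ge4-o(1).$$

Since $G(1)=(1+o(1))\ell$, part 1 follows from (7).

For part 2, apply Lemma 3 to $F(s)=2\sqrt{\min(s,1)}$. Here $\sup F=2$ and $I(F)\le\int_0^\infty e^{-u/2}du=2$. ∎

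### C. The Shannon Rate Law

The square-root profile cannot occur in a Shannon game, where the marginal payoff grows only logarithmically as the active time shrinks. To see what replaces it, consider an ST with $A_k=1$ and small $\eta_k$ that finishes at a low signal-to-noise ratio (SNR) $\gamma$. Under (9), it needs time about $\ln\ell$ to cross the high-SNR scales, and about $1/(\omega\gamma^2)$ for the last stretch. Its value per unit of active time is about $\omega\gamma$. The product of time and value has minimum $2\sqrt{\omega\ln\ell}$ over $\gamma$.

The next lemma shows that no circuit power, collision loss or price lowers this product asymptotically.

**Lemma 4.** *Fix $\omega\in(0,1)$. As $\Lambda\to\infty$, uniformly over all $U$ of the form (3) and all $t>0$ in its domain with $U'>0$ on $(0,t]$,*

$$\frac{U(t)}{t}\int_0^\Lambda\frac{du}{U'(te^{-u})}\ge(2-o(1))\sqrt{\omega\ln\Lambda}.$$

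*Proof.* See Appendix D. ∎

A hybrid ST may win time in one mode and later give it up for the other. We therefore also need to know that it keeps the value of what it has won.

**Lemma 5.** *In a concave game started from the empty schedule, with any mirror maps and any step size,*

$$\theta_k^\infty\ge\max\{U_k(t_k(n)),\ r_kb_k(n)\}\qquad\text{for all }k\text{ and }n.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** *Fix the SG's sensing strategy, and hence $\omega\in(0,1)$. For Shannon games, the following hold as $K\to\infty$.*

1. *Under the entropic design, for every game, every price and every $\mu\le1/(K^2\,\mathrm{OPT})$,*
$$\mathrm{Eff}\ge(2-o(1))\frac{\sqrt{\omega\ln\ln K}}{\ln K}.$$
2. *For every design, there is a game with zero circuit power and zero price such that*
$$\limsup_{\mu\to0}\mathrm{Eff}\le(2+o(1))\frac{\sqrt{\omega\ln\ln K}}{\ln K}.$$
*If the initial schedule is empty, the price may instead be any prescribed nonnegative number.*

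*Proof.* See Appendix F. ∎

**Remark.** At zero price, lowering $\nu$ is equivalent to lowering $\mu$. Part 2 therefore also bounds the worst case of every fixed step size. It concerns the solver of the follower sub-game, and we do not claim that the prescribed price maximizes the SG's revenue in the hard network. Theorems 2 and 3 do not cover time-varying or non-separable regularizers, simultaneous updates, or schemes that add a congestion price. They are asymptotic and do not rank designs in small networks.

## V. Conclusion

In this paper, we have determined, to leading order, the efficiency of sequential proximal time scheduling in the follower sub-game of [1]. From the empty schedule and with a small step, the quadratic regularizer guarantees a fraction $2/\sqrt K$ of the optimum. A shifted entropy raises this to $2\sqrt{\omega\ln\ln K}/\ln K$ without any additional feedback. No fixed mode-separable Bregman regularizer or initial schedule, chosen independently of the STs' parameters, improves the leading constant. A constant efficiency guarantee therefore requires a method outside this class.

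## Appendix A: Proof of Lemmas 1 and 2

*1) Proof of Lemma 1:* Concavity and the optimality of $z$ give, for small $\varepsilon>0$,

$$\mu\varepsilon\big(\theta(y)-\theta(z)\big)\le B\big(z+\varepsilon(y-z),z'\big)-B(z,z').$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves P1.

A point $y$ between $z'$ and $z$ respects (1). If $y\ne z$, it makes the right side of P1 negative. This proves P2.

Taking $y=z'$ gives the inequality in P3. Payoffs are bounded on the feasible set, so the nonnegative products $\Delta_j(z_j-z_j')$ sum to $O(\mu)$ over the whole run. Each $G^j$ and its inverse are uniformly continuous. Hence both factors tend to zero along a run, and they do so uniformly over the run as $\mu\to0$.

Now let $y$ be a feasible deviation of an ST at a cluster point. Along the convergent subsequence, truncate each coordinate of $y$ to the time available at that ST's update. The truncated points lie in $\mathcal D$ and converge to $y$. Passing to the limit in P1 shows that the deviation is not profitable. This completes P3.

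For P4, suppose that an update increases $b$. Applying P1 to $y=(t,b-\varepsilon)$ gives $\Delta_b\le\mu r$, since $hU(t/h)$ is nondecreasing in $h$. Summing over the updates gives the first claim.

Suppose instead that an update increases $t$. Applying P1 to $y=(t-\varepsilon,b)$ bounds $\Delta_t/\mu$ by the left derivative of $\theta$ in $t$. This derivative is $U'(t/(1-b))$, or its limit if $b=1$, and it is at most $U'(s)$ for $0<s\le t$. Thus $U'>0$ on $(0,t]$, and the integral of $dG^t/U'$ over this update is at most $\mu$. The increasing updates cover $[t(0),t(N)]$, which proves the second claim. ∎

*2) Proof of Lemma 2:* The total payoff stays in $[0,\mathrm{OPT}]$. By P3 and $(G^j)'\ge1/2$, the squared displacements in one round sum to at most $2\mu\,\mathrm{OPT}$. By Cauchy–Schwarz, their absolute values in each mode sum to at most $\delta$. If $N_j<\infty$, capacity $j$ is exhausted during round $N_j+1$, so (5) holds and $N_j\ge1$.

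Fix an ST and a point $\tau$ in the domain of $U$. During the first $N_t$ rounds the active capacity is slack, so P1 applies to $y=(\tau,0)$. Summing over $N\le N_t$ rounds gives

$$\mu N\big(U(\tau)-\theta^\infty\big)\le\tau\,G^t(t(N))-\sum_j\sum_{n=1}^N\Delta_j(n)\,z_j(n).$$

Whichever way the coordinate moves, $\Delta_j(n)z_j(n)\ge\int_{z_j(n-1)}^{z_j(n)}s\,dG^j(s)$. These integrals telescope to a nonnegative number. Taking $N=N_t$, or $N\to\infty$ if $N_t=\infty$, yields

$$U(\tau)\le\theta^\infty+\lambda_t\tau .$$

The same argument with $y=(0,1)$ and the first $N_b$ rounds yields $r\le\theta^\infty+\lambda_b$. By (2) and continuity,

$$\theta(t,b)\le\theta^\infty+\lambda_tt+\lambda_bb\qquad\text{on }\mathcal D .$$

Summing over the STs at an optimal schedule proves (6).

Finally, Cauchy–Schwarz gives $\Delta_j(z_j-z'_j)\ge(D_j(z_j)-D_j(z'_j))^2$. Sum P3 over all updates, keep the first $N_j$ rounds for mode $j$, and apply Cauchy–Schwarz over those rounds. This gives

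$$\Theta\ge\sum_{j:\,N_j<\infty}\frac{\sum_kD_j(x_k^j)^2}{\mu N_j}\ge\frac{\lambda_t+\lambda_b}{R}.$$

Together with (6), this proves (7). ∎

## Appendix B: Proof of Theorem 1

*Part 1.* We may assume $\delta<1$. If $x_1=\max_kx_k$ and $X=\sum_kx_k$, then

$$\sum_kx_k^2\ge x_1^2+\frac{(X-x_1)^2}{K-1}=\frac{Kx_1^2+X^2-2Xx_1}{K-1}\ge\frac{2Xx_1}{1+\sqrt K}.$$

Scaling a mirror map does not change the condition on $R$. Hence (7) applies with $R=(1+\sqrt K)/(2(1-\delta))$, and $1+R\le(3+\sqrt K)/(2(1-\delta))$.

*Part 2.* Take $P^c=0$ and $\kappa_k=0$, so that $\theta_k=r_kb-qt$. Give the first $K-1$ STs a common positive backscatter rate, and give ST $K$ a rate $V=1+\sqrt K$ times as large. This ratio does not depend on the SG's strategy.

Each update raises $b_k$ by a common multiple of $r_k$, truncated to the unclaimed time. Once the capacity is exhausted, nothing changes. Since ST $K$ moves last, the final schedule has $b_K\le Vb_k$ for all $k<K$. Thus $b_K\le V/(V+K-1)$, and

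$$\mathrm{Eff}=\frac{1+(V-1)b_K}{V}\le\frac{V^2+K-1}{V(V+K-1)}=\frac2{1+\sqrt K}.$$

*Part 3.* Use payoffs of the same form and condition on the random choices. In a reference run, all STs have the same rate. Let $\bar b_k$ be their limiting holdings. Let $n^*$ be the update that exhausts the backscatter capacity, with $n^*=0$ or $n^*=\infty$ allowed.

In game $i$, multiply the rate of ST $i$ by $V=\sqrt K$. The capacity is then exhausted no later than update $n^*$. We claim that the limiting holding of ST $i$ satisfies $b_i\le V\bar b_i$. Each of its increments is at most $V$ times the reference increment, except possibly when it makes update $n^*$ itself and time is still unclaimed. In that case the other STs hold exactly their reference amounts, so $b_i=\bar b_i$.

Therefore $\frac1K\sum_ib_i\le V/K$, where $b_i$ is taken in game $i$. The efficiency averaged over the $K$ games is at most

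$$\frac1V+\frac{V-1}{K}=\frac{2\sqrt K-1}{K}.$$

Taking expectations and choosing the worst $i$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

*1) Choice of the scale:* Write $G_k=G_k^t$, $\xi=\ell^{-2}$ and $h_0=1-1/\ell$. Let

$$m=\max_k\big(G_k(\xi)-G_k(t_k(0))\big),$$

and let ST $i$ attain the maximum. Since $K\xi>1$, some ST starts below $\xi$, so $m>0$. Call an ST $k\ne i$ *eligible* if $b_k(0)\le1/\ell$. At least $K-1-\ell\ge K/2$ STs are eligible.

For $a\in[4/K,\xi]$, define

$$T_k(a)=\int_{t_k(0)}^a\frac{dG_k(s)}{F'(s/a)},$$

with $T_k(a)=0$ if $a\le t_k(0)$. We claim that

$$\int_{4/K}^{\xi}T_k(a)\,\frac{da}{a}\le m\,I(F). \tag{10}$$

To see this, exchange the integrals and substitute $u=\ln(a/s)$. For each $s$, the variable $u$ ranges over a subinterval of $[0,\infty)$ of length at most $\ell$. The function $1/F'(e^{-u})$ is nonincreasing, so the inner integral is at most $I(F)$. The outer measure has mass at most $m$.

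By (10), for some $a$ the average of $T_k(a)$ over the eligible STs is at most $mI(F)/\ln(K\xi/4)$. Fix this $a$ and write $T_k=T_k(a)$. Let the *crowd* consist of the $\lceil1/a\rceil\le K/2$ eligible STs with the smallest $T_k$.

*2) Construction of the game:* Set $r_k=0$ and $\bar\tau_k=\infty$ for all $k$. Give each crowd member

$$U_k(\tau)=T_k\,\frac{a}{h_0}\,F\Big(\frac{h_0\tau}{a}\Big).$$

Since $a\lceil1/a\rceil\le1+\xi$, the crowd's total payoff at any schedule is at most

$$\frac{(1+\xi)\,m\,C(F)}{h_0\ln(K\xi/4)}. \tag{11}$$

Give ST $i$ the function (3) with $P^c=q=0$, $\eta_i=1/2$ and $A_i=h_0m/\ln E_i$. As $E_i\to\infty$, we have $U_i(\tau)\to h_0m\tau$ and $U_i'(\tau)\to h_0m$ for every $\tau>0$. Using Fatou's lemma for the first inequality, we can fix $E_i$ so large that

$$T^*:=\int_{t_i(0)}^{\xi}\frac{dG_i}{U_i'}>1,\qquad U_i(1)\ge h_0^2m,\qquad U_i(\xi)\le2\xi\,U_i(1). \tag{12}$$

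All remaining STs have $U_k=0$.

*3) Outcome of the race:* Every payoff is nondecreasing in $t$ and nonincreasing in $b$. By P2, active times never decrease and backscatter times never increase. In particular, the active times freeze once their capacity is exhausted.

Suppose that this capacity is still slack after $N\ge1$ rounds. Then some crowd member has $t_k(N)<a$, and hence $T_k>0$. Its harvesting fraction is always at least $h_0$. Applying P1 to a small increase of $t$ therefore gives

$$G_k(t_k(n))-G_k(t_k(n-1))\ge\mu\,T_k\,F'\big(t_k(n)/a\big),\qquad n\le N .$$

Divide by $T_kF'(t_k(n)/a)$ and sum over $n$. The resulting Stieltjes sum has a nondecreasing integrand bounded by $1/(T_kF'(1))$, and the corresponding integral is at most $1$. Hence

$$\mu N\le1+\frac{\sup|\Delta_t|}{T_kF'(1)} .$$

By P3, $\limsup_{\mu\to0}\mu N_t\le1$. For all small $\mu$, we thus have $\mu(N_t+1)<T^*$. By P4, ST $i$ is frozen below $\xi$, so its payoff is at most $U_i(\xi)$.

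Finally, $\mathrm{OPT}\ge U_i(1)$. From (11) and (12),

$$\mathrm{Eff}\le2\xi+\frac{(1+\xi)\,C(F)}{h_0^3\ln(K\xi/4)} .$$

Since $\ln(K\xi/4)=(1-o(1))\ell$, this proves (8). ∎

## Appendix D: Proof of Lemma 4

Let $J(x)=\ln(1+x)-x/(1+x)$. This function is increasing, with $J'(x)=x/(1+x)^2$, and

$$\frac{x^2}{2(1+x)^2}\le J(x)\le\min\Big\{\frac{x^2}2,\ \ln(1+x)\Big\}. \tag{13}$$

The claim is invariant under scaling of $U$, so take $A=1$. Put $(\omega_1,\omega_2)=(\omega,1-\omega)$ and $(\eta_1,\eta_2)=(1,\eta)$. With $y=Ee^u/t$, define

$$\zeta_i(u)=\frac{\eta_iy}{\beta+\eta_i(y-c)},\qquad v(u)=U'(te^{-u}),\qquad w=\frac{U(t)}t .$$

Then $0<\zeta_2\le\zeta_1$ and $\zeta_i'=\zeta_i(1-\zeta_i)$, so $\zeta_i(u)$ lies between $\zeta_i(0)$ and $1$. Differentiating (3) gives

$$v(u)=\sum_i\omega_i\big[\ln(\beta+\eta_i(y-c))-\zeta_i(u)\big]-q .$$

Since $v(0)>0$, it follows that

$$w\ge\sum_i\omega_i\zeta_i(0). \tag{14}$$

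Write $\zeta=\zeta_1(0)$.

*Case 1: $\zeta\ge(\ln\Lambda)^{-1/4}$.* The $u$-derivative of the $i$th logarithm is $\zeta_i$. Therefore $v(u)\le w+u\max(1,\zeta)$. Put $d=\omega\min(1,\zeta)\le1$. By (14), $v(u)\le w(1+u/d)$, and so

$$w\int_0^\Lambda\frac{du}{v}\ge d\ln(1+\Lambda/d)\ge\omega(\ln\Lambda)^{3/4}.$$

For large $\Lambda$, this exceeds the required bound.

*Case 2: $\zeta<(\ln\Lambda)^{-1/4}$.* For large $\Lambda$, we have $\zeta\le1/2$, which implies $0<\beta-\eta_ic\le1$. Let $\gamma_i=\zeta_i(0)/(1-\zeta_i(0))$, so that $\gamma_2\le\gamma_1\le1$. Then

$$v(u)=\sum_i\omega_i\big[\ln(\beta-\eta_ic)+J(\gamma_ie^u)\big]-q\le\sum_i\omega_iJ(\gamma_ie^u).$$

With $Q=\sum_i\omega_i\gamma_i^2$, (13) gives $v(u)\le Qe^{2u}/2$ and $v(u)\le1+u$. Use the first bound up to $u=\ln\ln\Lambda$ and the second afterwards:

$$\int_0^\Lambda\frac{du}{v}\ge(1-o(1))\Big(\frac1Q+\ln\Lambda\Big)\ge(2-o(1))\sqrt{\frac{\ln\Lambda}{Q}}.$$

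By (14), $w\ge(1-\zeta)\sum_i\omega_i\gamma_i$. Moreover,

$$\Big(\sum_i\omega_i\gamma_i\Big)^2\ge\omega\gamma_1\sum_i\omega_i\gamma_i\ge\omega Q .$$

Hence $w\ge(1-o(1))\sqrt{\omega Q}$. Multiplying the two estimates proves the lemma. ∎

## Appendix E: Proof of Lemma 5

Fix an ST. If its active time never decreases, then $y=(t(n),0)$ is feasible at all later updates. P1 and $\Delta_j\to0$ then give $\theta^\infty\ge U(t(n))$. Likewise, if its backscatter time never decreases, then $\theta^\infty\ge rb(n)$. It therefore suffices to prove one of the following.

- (a) The active time never decreases, and $\theta(t,b)\ge rb$ at every iterate.
- (b) The backscatter time never decreases, and $\theta(t,b)\ge U(t)$ at every iterate.

Put $h=1-b$ and $\Phi(t,h)=hU(t/h)-rh$, so that $\theta=r+\Phi$. On its natural cone, $\Phi$ is concave and positively homogeneous, and hence superadditive. Below, $\varepsilon>0$ is small. Each contradiction with P2 comes from a point between two consecutive iterates whose payoff is at least that of the later iterate.

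*Case 1: $r<\sup U$.* We prove (a). If $U$ has no maximizer, it is increasing on $[0,\infty)$, and (a) follows at once from P2. Otherwise, let $\tau^*>0$ be a maximizer. Then $\Phi(\tau^*,1)>0$, and $\Phi(\cdot,h)$ is nondecreasing up to $\tau^*h$ and nonincreasing afterwards.

We claim that every iterate has $t\le\tau^*h$. At a first violation, either $t$ has just increased or $h$ has just decreased. In the first case, $(t-\varepsilon,h)$ contradicts P2. In the second case, $(t,h+\varepsilon)$ does, because

$$\Phi(t,h+\varepsilon)\ge\Phi(t-\tau^*\varepsilon,h)+\Phi(\tau^*\varepsilon,\varepsilon)\ge\Phi(t,h).$$

The claim follows, and it implies $\theta(t,b)\ge\theta(0,b)=rb$.

Now suppose that $t$ has just decreased. If $t<\tau^*h$, then $(t+\varepsilon,h)$ contradicts P2. If $t=\tau^*h$, then $h$ has also decreased, and $(t+\tau^*\varepsilon,h+\varepsilon)$ contradicts P2. This proves (a).

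*Case 2: $r\ge\sup U$.* We prove (b). Here $\Phi\le0$. If $r=0$, the empty schedule maximizes $\theta$, so the ST never moves. If $r>0$, then $\Phi(1,h)\to-\infty$ as $h\to\infty$, so $\Phi(1,\cdot)$ has a maximizer $\rho\ge1/\bar\tau$. Thus $\Phi(t,\cdot)$ is nondecreasing up to $\rho t$ and nonincreasing afterwards.

We claim that every iterate has $h\ge\rho t$. At a first violation, either $h$ has just decreased or $t$ has just increased. In the first case, $(t,h+\varepsilon)$ contradicts P2. In the second case, $((1-\varepsilon)t,h)$ does, because

$$\Phi((1-\varepsilon)t,h)\ge\Phi((1-\varepsilon)t,(1-\varepsilon)h)=(1-\varepsilon)\Phi(t,h)\ge\Phi(t,h).$$

The claim follows. It implies $\Phi(t,h)\ge\Phi(t,1)$, that is, $\theta(t,b)\ge U(t)$.

Now suppose that $h$ has just increased. If $h>\rho t$, then $(t,h-\varepsilon)$ contradicts P2. If $h=\rho t$, then $t$ has also increased, and $(1-\varepsilon)(t,h)$ contradicts P2. This proves (b). ∎

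## Appendix F: Proof of Theorem 3

*1) The guarantee:* Put $\Lambda=\ell/(2\ln\ell)$, so that $M=Ke^{2\Lambda}$ and $\ln\Lambda=(1-o(1))\ln\ell$. We bound $\lambda_t$ and $\lambda_b$ in (6). A mode with $N_j=\infty$ contributes nothing. Otherwise,

$$\lambda_j\le\frac{G(1)}{\mu N_j}=\frac{(1+o(1))\,\ell}{\mu N_j}. \tag{15}$$

Call a holding $x=x_k^j$ *large* if $x\ge1/(K\ell)$. By (5), the large holdings of a mode sum to $1-o(1)$. Note also that $\theta_k^\infty\ge0$ for all $k$.

Let $x=x_k^t$ be large. For $s\in[xe^{-\Lambda},x]$ and large $K$, we have $Ms\ge e^\Lambda/\ell\ge\ell$. Hence $dG(s)\ge(1-1/\ell)\,ds/s$ on this interval. Lemma 5, P4 and Lemma 4 give

$$\mu N_t\,\theta_k^\infty\ge\Big(1-\frac1\ell\Big)U_k(x)\int_0^\Lambda\frac{du}{U_k'(xe^{-u})}\ge(2-o(1))\sqrt{\omega\ln\ell}\;x .$$

Summing over the large holdings and using (15), we obtain

$$\lambda_t\le\frac{(1+o(1))\,\ell}{2\sqrt{\omega\ln\ell}}\;\Theta .$$

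Let $x=x_k^b$ be large. Then $G(x)\ge2\Lambda-\ln\ell\ge\Lambda$. Lemma 5 and P4 give

$$\mu N_b\,\theta_k^\infty\ge\mu N_br_kx\ge xG(x)\ge\Lambda x .$$

Summing and using (15), we obtain $\lambda_b\le(2+o(1))\,\Theta\ln\ell$. This is of lower order than the bound on $\lambda_t$, so (6) proves part 1.

*2) The hard network at zero price:* Put $\gamma=(\omega\ln\ell)^{-1/2}$ and $\eta=1/\ln\ell$. Apply Lemma 3 to

$$F(s)=s\big[\omega\ln(1+\gamma/s)+(1-\omega)\ln(1+\eta\gamma/s)\big].$$

Every rescaling of $F$ has the form (3) with $P^c=q=0$, so the resulting game is a Shannon game. We have

$$\sup F=(\omega+(1-\omega)\eta)\gamma,\qquad F'(s)=\omega J(y)+(1-\omega)J(\eta y),\quad y=\gamma/s .$$

Use $F'\ge\omega J(y)$ for $y\le1/\eta$, and $F'\ge J(\eta y)$ for larger $y$. By (13) and $J(e^u)\ge\max\{J(1),u-1\}$,

$$
\begin{aligned}
I(F)&\le\frac2\omega\int_\gamma^{1/\eta}\frac{(1+y)^2}{y^3}\,dy+\int_0^\ell\frac{du}{J(e^u)}\\
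&\le\frac1\omega\Big(\frac1{\gamma^2}+\frac4\gamma+2\ln\frac1{\eta\gamma}\Big)+\ln\ell+O(1)=(2+o(1))\ln\ell .
\end{aligned}
$$

Thus $C(F)\le(2+o(1))\sqrt{\omega\ln\ell}$, and (8) gives the stated bound.

*3) A prescribed price:* Suppose that the initial schedule is empty, and let $q>0$ be prescribed. In the game just constructed, subtract $q'\tau$ from every $U_k$, where $q'>0$ is small. No ST backscatters, and the STs with $A_k=0$ never move.

For every other ST, the original $U_k'$ is bounded away from zero on $(0,1]$. Given $\varepsilon\in(0,1)$, a small enough $q'$ therefore keeps its new derivative between $(1-\varepsilon)U_k'$ and $U_k'$. Active times still never decrease, and the argument of Appendix C gives

$$\limsup_{\mu\to0}\mu N_t\le\frac1{1-\varepsilon}.$$

For small $\varepsilon$, this is below $T^*$, while ST $i$ still needs time at least $T^*$ to reach $\xi$. The upper bounds on the payoffs remain valid, and $\mathrm{OPT}\ge U_i(1)-q'$. The bound (8) therefore changes by an arbitrarily small amount.

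Finally, multiply all payoffs by $q/q'$. This produces a Shannon game with the prescribed price, and it only rescales $\mu$. ∎
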